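# Rigorous scaling law for the barriers between ground pure states of the $p$-spin glass on random lattices near the clustering threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $p$-spin glass on a random lattice (random $p$-XORSAT, $p\ge3$) is studied when the number $c$ of couplings per spin lies slightly above the clustering threshold $c_d$, the number $N$ of spins being sent to infinity first. Put $\delta=c-c_d$. Three quantities are proved to equal $N\delta^{3/2}/\sqrt{\ln(1/\delta)}$, up to factors depending only on $p$. The first is the energy barrier between two clusters of ground states. The second is $T\ln\tau$, where $\tau$ is the relaxation time of the heat-bath dynamics at a temperature $T$ below a constant times $1/\ln(1/\delta)$. The third is the lowest excitation energy reachable by algorithms whose output moves by $o(N)$ spins, on average, when one coupling is redrawn. A local algorithm attains this last scale. The proofs rest on a second exact decimation, which removes the spins of degree two, and on a hierarchical fusion of defects.

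---

The mean-field theory of glasses describes phase space as a collection of valleys. Its dynamical content lies in two energies: the barrier which must be climbed to leave a valley, and the threshold below which a fast search cannot descend. For finite connectivity, rigorous work has been far more successful at counting valleys than at measuring either energy. This is so even for the diluted $p$-spin model, whose ground pure states were constructed by Cocco, Dubois, Mandler and Monasson [1] and by Mézard, Ricci-Tersenghi and Zecchina [2].

This Letter determines both energies, up to constant factors, near the point where these pure states appear. We start from the reduced Hamiltonian of [1] and decimate it once more, merging its plaquettes into bundles of widely varying sizes. If the largest bundles are allowed to be frustrated, nearly all the others can be satisfied by a local rule. The resulting defects can then be fused in pairs, repeatedly, each fusion pushing them into smaller bundles. This gives the upper bounds. A weighted first moment computation, applied while the fusions are undone, gives lower bounds of the same order.

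Fix $p\ge3$. The lattice consists of $M=\lfloor cN\rfloor$ plaquettes, each an independent uniform set of $p$ spins. With independent uniform couplings $J_m=\pm1$, the Hamiltonian is

$$H=-\sum_{m=1}^M J_m\prod_{i\in m}\sigma_i=-M+2E ,\tag{1}$$

where $E$, which we call the energy, counts frustrated plaquettes. We write $\sigma_i=(-1)^{x_i}$ and $J_m=(-1)^{u_m}$, and compute modulo 2. Then $E(x)=|u+Ax|$, where $A$ is the incidence matrix and $|\cdot|$ the Hamming weight.

A $d$-spin is a spin of degree $d$. The decimation of [1] removes plaquettes containing a 1-spin for as long as there are any. What remains is the *core*. With high probability (w.h.p.) it is extensive above

$$c_d=\min_{\lambda>0}\phi(\lambda),\qquad \phi(\lambda)=\frac{\lambda}{p\,(1-e^{-\lambda})^{p-1}} .\tag{2}$$

Ground states (GS) have $E=0$ up to a larger ratio $c_s$ [1–3]. For $p=3$, $c_d\simeq0.818$ and $c_s\simeq0.918$. The restriction of a GS to the core is its *seed*. Between $c_d$ and $c_s$ the GS form clusters, and GS in different clusters have seeds at extensive distance [4,5]. These distances have also been studied as $c\to c_d$ [6].

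Less is known about energies. Kaski proved that barriers are extensive on random regular lattices [7]. Montanari and Semerjian analysed the finite barriers present below $c_d$ [8]. For $p=3$ the cavity method gives a dynamical energy density of order $(c-c_d)^{1/2}$ and a Gardner energy density of order $c-c_d$, and both have been discussed as possible limits to local search [9]. Particular families of sequential algorithms have been shown to miss the GS above $c_d$ [10–12]. There are also obstructions for general stable algorithms in other search problems [13,14] and in Gibbs sampling [15]. None of these works gives the size of the barriers, or of the best reachable energy, just above $c_d$.

We need three definitions. A *path* is a sequence of single spin flips. An algorithm is *local* if the value of each spin is a function of a ball of fixed radius around it in the spin–plaquette graph, including the couplings and independent random labels on the vertices. Finally, let $\mu_u$ be the law of the output of an arbitrary algorithm on a given lattice with couplings $u$. Its *sensitivity*, in the spirit of [16], is

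$$\chi=\frac1M\sum_{m=1}^M\mathbf E\,W(\mu_u,\mu_{u^{(m)}}) .\tag{3}$$

Here $u^{(m)}$ is $u$ with its $m$th entry redrawn, and $W$ is the least expected Hamming distance over joint laws with the given marginals. Set

$$\delta=c-c_d,\qquad \Delta=\frac{\delta^{3/2}}{\sqrt{\ln(1/\delta)}} .\tag{4}$$

**Theorem.** *For every $p\ge3$ there are $\delta_0,\kappa,K>0$ such that the following holds for fixed $0<\delta<\delta_0$ as $N\to\infty$.*

*(A) W.h.p., any two configurations $x,x'$ are joined by a path on which $E\le\max\{E(x),E(x')\}+K\Delta N$. For each fixed $\gamma>0$, w.h.p., every path between two GS whose seeds differ on at least $\gamma N$ spins reaches $E\ge\kappa\Delta N$.*

*(B) Fix $0<T\le\kappa/\ln(1/\delta)$. The inverse spectral gap $\tau$ of the single-spin heat-bath dynamics for $e^{-H/T}$ satisfies $\kappa\Delta N\le T\ln\tau\le K\Delta N$ w.h.p.*

*(C) There is a local algorithm, of radius depending on $p$ and $\delta$, which w.h.p. over the lattice and the labels returns $E\le K\Delta N$ for every choice of the couplings. An algorithm with $\chi=o(N)$ returns $E\le\kappa\Delta N$ with probability $o(1)$.*

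The power $3/2$ is what a cubic Landau potential would suggest. We know of no prediction of the logarithm. Since $\Delta\ll\delta$, neither of the cavity energies above limits local algorithms near $c_d$.

Some restriction is necessary in (C), because Gaussian elimination finds a GS. The condition $\chi=o(N)$ leaves the running time and the dependence on the lattice unrestricted. It holds for classical rules and quantum circuits whose range on the lattice is at most a small multiple of $\ln N$. It also holds for randomly rounded polynomials in the couplings of degree $k=o(N)$ and mean squared norm $O(N)$. Indeed, their total influence is $O(kN)$, so that $\chi=O(\sqrt{kN})$.

We turn to the proof. The letter $C$ denotes positive constants depending only on $p$, and $\asymp$ means equality up to such factors. We take $\delta$ small, and in particular $c<c_s$. The tolerance $\eta>0$ may be chosen arbitrarily small once $\delta$ is fixed.

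When proving that the lattice has a property w.h.p., we may draw the $p$ *legs* of each plaquette independently, since no plaquette repeats a spin with probability bounded away from zero. We use the following known facts, in which $\lambda$ is the larger root of $\phi(\lambda)=c$.

1. Given the plaquettes of the core and the degrees of its spins, the legs are attached uniformly at random. The core has $(e^{-\lambda}\lambda^d/d!+o(1))N$ spins of degree $d$, for each $d\ge2$. A bounded number of parallel rounds of decimation removes all but $\eta N$ of the plaquettes outside the core [4,5,17].
2. W.h.p. $A$ has rank $M$, and the number of spins in the core exceeds the number of its plaquettes by an extensive amount [3].

We also use the elementary properties of sparse random graphs. Degrees are at most $\ln N$, any $o(N)$ vertices have $o(N)$ vertices within a fixed distance, and the frequencies of bounded neighbourhoods converge to those of the associated branching process.

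The second decimation acts on the core. Call a core spin *light* if its degree in the core is two, and *heavy* otherwise. Light spins are the edges of a graph on the plaquettes, whose connected components we call *bundles*. The *size* $n_B$ of a bundle $B$ is the number of its legs attached to heavy spins.

Adding the equations of the plaquettes in $B$ cancels the light spins and leaves one equation on the heavy ones, as in structured Gaussian elimination [18]. If this equation fails, some plaquette of $B$ is frustrated. Conversely, if $B$ is a tree, its light spins can be set from the leaves inwards so that no plaquette is frustrated when the equation holds, and exactly one when it fails.

A leg of the core is light with limiting probability $q=\lambda/(e^\lambda-1)$. Put

$$\zeta=1-(p-1)q=\lambda\phi'(\lambda)/\phi(\lambda).$$

Since $q$ has negative derivative in $\lambda$, the function $\phi$ has a single critical point, which is a nondegenerate minimum. Hence $\zeta\asymp\sqrt\delta$.

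The bundle of a random heavy leg is asymptotically a branching process with $\mathrm{Bin}(p-1,q)$ offspring. It is subcritical, as was also used in [5]. If it has $v$ plaquettes, its size is $n=(p-2)v+2$. This has probability

$$\frac1v\binom{(p-1)v}{v-1}q^{v-1}(1-q)^{(p-2)v+1}\asymp v^{-3/2}\Big[(1-\zeta)\Big(1+\frac{\zeta}{p-2}\Big)^{p-2}\Big]^v ,$$

by Stirling's formula. Write the bracket as $e^{-(p-2)\varepsilon^2}$ and put $L=\ln(1/\varepsilon^2)$. Then $\varepsilon\asymp\zeta\asymp\sqrt\delta$ and $\Delta\asymp\varepsilon^3/\sqrt L$. The number of heavy legs is $n_{\rm tot}\asymp N$. Thus, for each fixed admissible $n$, w.h.p.

$$\#\{\text{tree bundles of size }n\}\asymp N\,n^{-5/2}e^{-\varepsilon^2n}.\tag{5}$$

Fix a large cutoff $Q\ge\varepsilon^{-2}$. A bundle is *tame* if it is a tree of size at most $Q$, and *wild* otherwise. For $Q$ large enough, wild bundles contain at most $\eta N$ plaquettes, and the spins touching them have total degree at most $\eta N$. No constant $C$ below depends on $Q$. Given the bundles, the heavy legs are still attached to the heavy spins uniformly at random.

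By (5), the tail of the size distribution is cut off at $\varepsilon^{-2}$. We measure smaller bundles by their *depth*

$$a_B=\max\{0,\ \ln(1/\varepsilon^2n_B)\}\in[0,L].$$

A generation of fusions will halve the number of defects and multiply their depth by about four. There is therefore room for a reduction by a factor of order $\sqrt L$. To make this precise, take a large constant $a_0$, depending only on $p$, and set

$$a_k=a_0(2\cdot4^k-2^k),\qquad s_k=\varepsilon^{-2}e^{-a_k},\qquad m_k=\lceil4^{-k}\varepsilon^3N\rceil .\tag{6}$$

Let $k_*$ be the largest $k$ with $a_k\le L/2$. Then $2^{k_*}\asymp\sqrt L$ and $s_{k_*}\ge1/\varepsilon$.

**Lemma 1.** *W.h.p., for every $k<k_*$ and every family of $m_k$ tame bundles of size at least $s_k$, some 3-spin of the core has legs in two distinct members of the family and its third leg in a tame bundle of size in $[s_{k+1},s_k)$.*

*Proof.* Condition on the bundles and fix a family. Split it into two halves, with sets of heavy legs $X$ and $Y$, so that $|X|,|Y|\ge m_ks_k/3$. Let $Z$ be the set of heavy legs of tame bundles of size in $[s_{k+1},s_k)$. The three sets are disjoint, and (5) gives $|Z|\ge Ns_{k+1}^{-1/2}/C$.

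Reveal one by one the legs of $N/C$ of the 3-spins, with $C$ so large that at most $n_{\rm tot}/100$ legs are used. The probability that half of $X$ is used is at most $2^{|X|}100^{-|X|/2}=5^{-|X|}$, and likewise for $Y$ and $Z$. As long as half of each set is free, the next spin has one leg in each with probability at least $|X||Y||Z|/(2n_{\rm tot})^3$. So the family fails with probability at most

$$4\exp\Big(-\frac{|X||Y||Z|}{CN^2}\Big)\le4\exp\Big(-\frac{m_k\,4^{-k}e^{a_02^k}}{C}\Big).$$

Here we used $\varepsilon^3s_k^2s_{k+1}^{-1/2}=e^{a_{k+1}/2-2a_k}=e^{a_02^k}$.

By (5) there are at most $CNs_k^{-3/2}$ tame bundles of size at least $s_k$. The number of families is thus at most $(C4^ke^{3a_k/2})^{m_k}\le\exp(Ca_04^km_k)$. These constants do not depend on $a_0\ge1$. For $a_0$ large, $e^{a_02^k}/(a_016^k)$ is large uniformly in $k\ge0$, and the union bound tends to zero. ∎

The local algorithm is first defined on the core. It has three stages.

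In the first stage we set aside the wild bundles and those of size at least $s_0$. (Singling out large components is also a rule in the inactivation decoding of Raptor codes [19].) The remaining *small* bundles are decimated for $t$ parallel rounds. In a round, a bundle is removed if some heavy spin has its only remaining leg in that bundle, and one such spin is chosen as its pivot. Heavy spins which are not pivots are set to 0. The pivots are then set, in reverse order of removal, so as to satisfy the equations of all removed bundles.

Almost all small bundles are removed when $t$ is large. To see this, let $g(z)=\mathbf E z^{n-1}$, where $n$ is the size of the bundle of a random heavy leg. Mark legs independently with probability $y$, and let $h(y)$ be the probability that a heavy spin, entered through a random leg, has another leg which is marked. The branching process gives

$$g(z)=\big(q\,g(z)+(1-q)z\big)^{p-1},\qquad qy+(1-q)h(y)=\frac{1-e^{-\lambda y}}{1-e^{-\lambda}} .\tag{7}$$

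A fixed point $y>0$ of $g\circ h$ therefore satisfies $\phi(\lambda y)=\phi(\lambda)$. The solutions of this equation are $1$ and a number $y_-$ with $1-C\varepsilon\le y_-<1$. Since $n\ge3$, we have $g(h(y))=O(y^2)$ near zero. It follows that $g(h(y))<y$ on $(0,y_-)$.

Let $y_t$ be the probability that the bundle of a random heavy leg is small and survives $t$ rounds, when that leg may not serve for a pivot. Then $y_{t+1}\le g(h(y_t))$. Moreover, by (5),

$$1-y_0\ge s_0^{-1/2}/C=\varepsilon\,e^{a_0/2}/C .$$

For $a_0$ large this gives $y_0<y_-$, so $y_t\to0$. We fix $t$ so that at most $\eta N$ small bundles survive. Apart from these survivors, the tame bundles whose equation fails have size at least $s_0$. They form a set $F_0$, and (5) gives $|F_0|\le C\varepsilon^3N$.

The second stage fuses the defects. Use the labels to colour the spins at random with a large fixed number of colours. Among the 3-spins whose legs all lie in tame bundles, discard those which share a bundle with another spin of the same colour, and call the rest *usable*. With enough colours, at most $\eta N$ are discarded w.h.p.

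Suppose that $F_k$, with $k<k_*$, consists of tame bundles of size at least $s_k$. Declare these bundles active, and go through the colours in order. A usable spin of the current colour is flipped if two of its legs lie in distinct active bundles and the third lies in a bundle of size in $[s_{k+1},s_k)$. The two bundles then cease to be active. Each flip changes the status of three equations. Applying these changes to $F_k$ defines $F_{k+1}$, whose members have size at least $s_{k+1}$.

By Lemma 1, fewer than $m_k$ of the bundles still active at the end avoid all discarded spins. So at most $m_k+3\eta N$ are still active. Every flip has removed two members of $F_k$ and created at most one defect. Hence

$$|F_{k+1}|\le\tfrac12\big(|F_k|+m_k+3\eta N\big),\qquad |F_{k_*}|\le C\,2^{-k_*}\varepsilon^3N+3\eta N .\tag{8}$$

In the third stage the light spins of each tame bundle are set so that at most one plaquette is frustrated, and none if its equation holds. Other light spins are set to 0. The energy of the core is then at most $|F_{k_*}|+2\eta N$. All choices can be made with the labels, so the three stages define a local rule.

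On the full lattice, we perform a large fixed number of parallel rounds of the original decimation. We apply the rule to what is left, treating any remaining 1-spins as heavy. We then reinsert the removed plaquettes and satisfy each through its 1-spin. By fact 1, the rule differs from its version on the exact core only near an arbitrarily small fraction of the vertices. This costs at most $\eta N$ more. None of the events used involves the couplings. Taking $\eta\le\Delta$, we have obtained a local map $\mathcal A$ such that w.h.p.

$$|v+A\mathcal A(v)|\le C\Delta N\qquad\text{for all }v\in\{0,1\}^M .\tag{9}$$

This is the first half of (C).

The same map produces low paths. For $z\in\{0,1\}^N$ and $f\in\{0,1\}^M$ define

$$\Phi(z,f)=z+\mathcal A(u+Az+f)+\mathcal A(0).\tag{10}$$

Call $e(x)=u+Ax$ the *frustration pattern* of $x$. Then $\Phi(x,e(x))=x$. By (9), the pattern of $\Phi(z,f)$ is within Hamming distance $C\Delta N$ of $f$.

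Changing one coordinate of $z$ or $f$ changes $\Phi$ only in a ball of bounded radius, which has $(\ln N)^{O(1)}$ vertices. We carry out such a change by flipping the spins concerned in order of their index. Any coordinatewise motion of $(z,f)$ thus gives a path whose pattern stays within some $w_+\asymp\Delta N$ of the current $f$.

Start from $(x,e(x))$, erase $f$, move $z$ to $x'$, and build $f$ up to $e(x')$. Throughout, $|f|\le\max\{E(x),E(x')\}$. This proves the first half of (A).

For the upper bound in (B) we use the method of random paths [20]. Let $\pi$ be the Gibbs measure. Since $A$ has rank $M$, the pattern has under $\pi$ a product law $\bar\pi$, in which each plaquette is frustrated with odds $e^{-2/T}$. For $w\asymp\Delta N$ and $\kappa$ small enough, the hypothesis on $T$ gives

$$\sum_{j\le w+1}\binom Mj\le e^{Cw\ln(1/\delta)}\le e^{w/T}.\tag{11}$$

Draw $x,x'$ independently from $\pi$. Move $z$ from $x$ to $x'$, and then $f$ from $e(x)$ to $e(x')$, treating the coordinates in order. Allowing idle steps, we get a random path $x_0,\dots,x_n$ of fixed length $n=N(N+M)$.

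At every step $f$ has law $\bar\pi$. By (11), the pattern of $x_j$ therefore has density at most $e^{3w_+/T}$ with respect to $\bar\pi$. Adding a vector of $\ker A$ to both $x$ and $x'$ translates the whole path, so $x_j$ is uniform given its pattern. Hence $x_j$ has density at most $e^{3w_+/T}$ with respect to $\pi$. For any function $\psi$, the Cauchy–Schwarz inequality gives

$$2\,\mathrm{Var}_\pi\psi\le n^2e^{3w_+/T}\sum_x\pi(x)\sum_i\big(\psi(x)-\psi(x^i)\big)^2,$$

where $x^i$ is $x$ with spin $i$ flipped. At fixed $T$, every flip has transition probability at least $N^{-O(1)}$. Thus $T\ln\tau\le3w_++o(N)$, as required.

Could a cleverer arrangement of defects do better? The lower bounds all follow from one estimate which excludes this. Let $D(x,x')$ be the sum of the core degrees of the heavy spins on which $x$ and $x'$ differ.

**Lemma 2.** *There is $\rho>0$, depending only on $p$, such that w.h.p., for all couplings and all $x,x'$ with $D(x,x')\le r:=\rho\,\varepsilon^3N$,*

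$$E(x)+E(x')\ge\frac{D(x,x')}{300\sqrt L}-o(N).\tag{12}$$

*Proof.* Consider a set $S$ of heavy spins, with $\ell$ legs in all, and put $j=\ell-3|S|\ge0$. Call $S$ tame if it touches only tame bundles. An *end* of $S$ is a bundle receiving exactly one of its legs. Let $\Lambda$ be the total depth of the ends, $\Sigma$ the total depth of the other bundles touched, and $V=\Lambda+\Sigma$.

We first show that w.h.p. every tame $S$ with $\sqrt N\le\ell\le r$ and at most $\ell/10$ ends satisfies

$$\Sigma+jL+32\,\ell\le\Lambda+2\sqrt{\ell V}.\tag{13}$$

Condition on the bundles, and give such a set the weight

$$\Omega(S)=\varepsilon^{-j}\exp\Big(\frac{\Sigma-\Lambda}2-\sum_{B\text{ touched}}\sqrt{a_B}\Big).$$

Fix $\ell=\xi\varepsilon^3N$, with $\xi\le\rho\le1$. The expected total weight of the sets with $\ell$ legs is bounded by a product of three factors.

The first accounts for the choice of $S$. There are at most $\binom Ns\le e^\ell(N/\ell)^s$ sets of $s\le\ell/3$ spins. So the sum of $\varepsilon^{-j}$ over all sets of heavy spins with $\ell$ legs is at most $(2e\,\xi^{-1/3}/\varepsilon)^\ell$.

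The second is the probability that $S$ is attached to a prescribed set of $\ell$ heavy legs. It equals $1/\binom{n_{\rm tot}}\ell\le(C\xi\varepsilon^3)^\ell$.

The third is the sum of the exponential factor in $\Omega$ over the allowed sets of legs. Such a set touches at most $(\ell+\ell/10)/2=0.55\,\ell$ bundles. Inserting a fugacity $\varepsilon^2/2$ per leg and $\xi$ per bundle touched, we bound this sum by

$$\Big(\frac2{\varepsilon^2}\Big)^{\ell}\xi^{-0.55\ell}\prod_{B\text{ tame}}(1+\xi\,\omega_B),\qquad \omega_B=e^{-\sqrt{a_B}}\Big(\nu_Be^{-a_B/2}+\nu_B^2e^{\nu_B}e^{a_B/2}\Big),$$

where $\nu_B=\varepsilon^2n_B/2$. The two terms of $\omega_B$ correspond to one leg and to at least two legs in $B$. If $n_B\le\varepsilon^{-2}$, both terms in the parentheses are of order $(\varepsilon^2n_B)^{3/2}$. So (5) gives

$$\sum_B\omega_B\le C\varepsilon^3N\Big(\sum_{n\le\varepsilon^{-2}}\frac{e^{-\sqrt{\ln(1/\varepsilon^2n)}}}{n}+\sum_{n>\varepsilon^{-2}}\frac{\varepsilon\,e^{-\varepsilon^2n/2}}{\sqrt n}\Big)\le C\varepsilon^3N .$$

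The product over $B$ is therefore at most $e^{C\ell}$.

The powers of $\varepsilon$ in the three factors cancel. The expected total weight is at most $(C\xi^{7/60})^\ell$, which is below $e^{-17\ell}$ for $\rho$ small. By Markov's inequality, summed over $\ell\ge\sqrt N$, w.h.p. all these sets have $\Omega(S)\le e^{-16\ell}$. Since $\varepsilon^{-j}=e^{jL/2}$ and $\sum_B\sqrt{a_B}\le\sqrt{\ell V}$, this proves (13).

Now suppose that a tame $S$ with $2\sqrt N\le\ell\le r$ has $b\le\ell/(300\sqrt L)$ ends. We derive a contradiction. From (13) and $2\sqrt{\ell V}\le V/2+2\ell$ we get $\Sigma+2jL\le3\Lambda$. As $\Lambda\le bL$, this yields

$$V\le4bL,\qquad j\le3b/2 .$$

Remove from $S$ the spins of degree at least four, and call the result $S_0$. At most $4j\le6b$ legs are lost, so $S_0$ has at most $7b$ ends.

Obtain $S_{i+1}$ from $S_i$ by removing every spin with a leg in an end of $S_i$. Each old end is then untouched, and each removed spin creates at most two new ends. So $S_i$ has at most $7\cdot2^ib$ ends, and has lost at most $21\cdot2^ib$ of the legs of $S$.

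Let $k$ be the least integer with $2^k\ge\sqrt L$, so that $2^kb\le\ell/150$. For $i\le k$, the set $S_i$ has at least $0.86\,\ell$ legs and at most $0.05\,\ell$ ends. Hence (13) applies to it. Only bundles which are not ends of $S_i$ are touched by $S_{i+1}$. With the obvious notation, it follows that

$$V_{i+1}\le\Sigma_i\le\tfrac12V_i+\sqrt{\ell V_i}\le\tfrac12\big(\sqrt{V_i}+\sqrt\ell\,\big)^2 .\tag{14}$$

Iterating from $V_0\le4\ell\sqrt L/300$ gives

$$\sqrt{V_k/\ell}\le\sqrt{4/300}+\frac1{\sqrt2-1}<3 .$$

In (13) for $S_k$, the left side is then at least $16\,\ell$ and the right side at most $15\,\ell$. This is the contradiction.

Finally, let $S$ be the set of heavy spins on which $x$ and $x'$ differ. Dropping the spins which touch wild bundles makes it tame and removes at most $\eta N$ legs. So $S$ has at least $D(x,x')/(300\sqrt L)-3\eta N$ tame ends. The equation of an end fails for one of $x,x'$, and different bundles have disjoint sets of plaquettes. Since $\eta$ is arbitrary, (12) follows. ∎

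Lemma 2 extends the clusters of [1] to positive energy. Put

$$w=\frac r{2400\sqrt L}\asymp\Delta N .$$

For two configurations of energy at most $w$, (12) shows that $D\le r$ implies $D\le r/3$. By the triangle inequality, $D\le r/3$ is an equivalence relation on $\{E\le w\}$. We call its classes *valleys*. A single flip has $D\le\ln N$, so a path cannot change valley without reaching $E>w$.

Let $x,x'$ be two GS in the same valley. By (12), $D(x,x')=o(N)$. In an unfrustrated tree bundle the heavy spins determine the light ones. The light spins on which $x$ and $x'$ differ thus lie in wild bundles or in $o(N)$ tame ones. Taking $\eta$ small, we see that the seeds differ on fewer than $\gamma N$ spins. This completes (A).

By fact 2, the seeds form an affine space of extensive dimension. Two of them are therefore at extensive distance, and the corresponding GS lie in different valleys. Translation by the difference of these GS preserves $\pi$ and exchanges the valleys in pairs, fixing none. Let $U$ be the union of one valley from each pair. By (11),

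$$\pi(E>w)\le e^{w/T}e^{-2w/T}=e^{-w/T}.$$

So $\pi(U)=\frac12-o(1)$. Every step out of $U$ enters $\{E>w\}$, and the stationary flow out of $U$ is at most $e^{-w/T}$. Using the indicator of $U$ as a test function gives $\tau\ge e^{w/T}/5$. This completes (B).

It remains to prove the lower bound in (C). The principle that a stable algorithm cannot cross a gap in distances is due to Gamarnik and Sudan [13]. It was applied on the core by Yung [11], and combined with a resampling of the disorder by Huang and Sellke [14], among others. Here we construct the valleys before revealing the last couplings, and show that each valley suits very few values of these.

Form the core, the numbers $r,w$ and the valleys using only the first $\lfloor(c_d+\delta/2)N\rfloor$ plaquettes. We still have $r\asymp\delta^{3/2}N$ and $w\asymp\Delta N$. Reveal the other plaquettes one by one. Keep each one which consists of heavy spins and is disjoint from those already kept. Each is kept with probability at least $1/C$, so w.h.p. we obtain a set $P$ with $|P|\ge\delta N/C\ge10\,r$.

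Fix a lattice with these properties, and fix the couplings outside $P$. Write $E_u$ for the energy of the full Hamiltonian. Choose a representative $x_{\mathcal V}$ in each valley $\mathcal V$, and define a function of the couplings in $P$ by

$$\psi_{\mathcal V}(u)=\mu_u\big(x\in\mathcal V,\ E_u(x)\le w\big)^{1/2}.$$

With norms taken in $L^2$ of the uniform law, $\sum_{\mathcal V}\|\psi_{\mathcal V}\|^2\le1$. Any $x\in\mathcal V$ differs from $x_{\mathcal V}$ on at most $r/9$ heavy spins. Hence $\psi_{\mathcal V}(u)>0$ only if $x_{\mathcal V}$ frustrates at most $w+r/9\le|P|/10$ plaquettes of $P$.

Let $\mathcal R_\theta$ be the reversible Markov semigroup which redraws each coupling in $P$ with probability $1-e^{-\theta}$. After $\mathcal R_1$, from any starting point, $x_{\mathcal V}$ frustrates the plaquettes of $P$ independently, each with probability above $0.31$. By Hoeffding's inequality, the support of $\psi_{\mathcal V}$ is reached with probability at most $e^{-|P|/12}$. Using $2\psi(u)\psi(u')\le\psi(u)^2+\psi(u')^2$ on this support, we get

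$$\langle\psi_{\mathcal V},\mathcal R_1\psi_{\mathcal V}\rangle\le e^{-|P|/12}\|\psi_{\mathcal V}\|^2 .$$

Fix $k>0$ and take $\theta=k/|P|\le1$. Since $\mathcal R_\theta=\mathcal R_1^{\,\theta}$, Jensen's inequality for the spectral measure gives

$$\sum_{\mathcal V}\langle\psi_{\mathcal V},\mathcal R_\theta\psi_{\mathcal V}\rangle\le e^{-k/12}.\tag{15}$$

Obtain $u'$ from $u$ by $\mathcal R_\theta$. Draw outputs $x,x'$ from a joint law attaining $W(\mu_u,\mu_{u'})$. Given $u,u'$, the probability that both lie in $\mathcal V$, with $E_u(x)\le w$ and $E_{u'}(x')\le w$, is at most

$$\min\{\psi_{\mathcal V}(u)^2,\psi_{\mathcal V}(u')^2\}\le\psi_{\mathcal V}(u)\,\psi_{\mathcal V}(u').$$

By (15), this happens for some $\mathcal V$ with probability at most $e^{-k/12}$.

On the other hand, we may redraw the couplings one at a time, each intermediate vector being uniform. Average over the good lattices and over the other couplings. The triangle inequality for $W$ gives

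$$\mathbf E\,|x+x'|\le\frac{Ck}{\delta N}\,M\chi=o(N).$$

Also $\mathbf E|u+u'|\le k$. So w.h.p. $D(x,x')=o(N)$ and $E_{u'}(x')\le E_u(x)+o(N)$. If $E_u(x)\le w/2$, the two outputs then lie in one valley and both have energy at most $w$. Consequently

$$\limsup_{N\to\infty}\Pr\big(E_u(x)\le w/2\big)\le e^{-k/12}.$$

Since $k$ is arbitrary, the Theorem is proved. ∎

Part (C) extends in two directions. For any larger fixed $c$, the last argument applies with the valleys and $P$ built from the first $(c_d+\delta_0/2)N$ plaquettes. Algorithms with $\chi=o(N)$ thus leave an extensive energy at every $c>c_d$. For $c<c_d$, a bounded number of rounds of decimation already gives $E\le\eta N$.

One may also replace the parity constraints by uniformly random uniquely extendible constraints on a fixed finite alphabet. In such a constraint any $p-1$ values determine the last. The problem is then NP-complete for $p=3$ and four or more letters [10,21]. Parity entered the lower bound of (C) in two places. First, a redrawn constraint must be violated by a given configuration with probability at least $1/2$, which remains true. Second, a tame end must contain a plaquette violated by $x$ or $x'$. To check this, start from the one differing heavy leg and follow differing light spins as far as possible. The walk stops at a plaquette with exactly one differing spin, which $x$ and $x'$ cannot both satisfy.

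The lower bound $\kappa\Delta N$ therefore holds for these constraints. Our algorithm works for them when the fusion stage is omitted, and gives $E\le C\delta^{3/2}N$. The threshold $c_d$ and the exponent $3/2$ carry over, but we have not determined the logarithmic factor in this setting.

Two questions remain open for the $p$-spin model itself. We do not know whether the barrier and the algorithmic energy, divided by $\Delta N$, converge as $\delta\to0$, nor whether they become equal. Nor does (C) cover annealing over times much longer than $\ln N$ sweeps, whose sensitivity is unknown. It would be interesting to learn whether thermal dynamics discovers the fusion hierarchy or stops at a higher energy.

---

[1] S. Cocco, O. Dubois, J. Mandler and R. Monasson, Phys. Rev. Lett. **90**, 047205 (2003); cond-mat/0206239.

[2] M. Mézard, F. Ricci-Tersenghi and R. Zecchina, J. Stat. Phys. **111**, 505 (2003); cond-mat/0207140.

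[3] O. Dubois and J. Mandler, Proc. 43rd IEEE FOCS (2002); B. Pittel and G. B. Sorkin, Combin. Probab. Comput. **25**, 236 (2016).

[4] M. Ibrahimi, Y. Kanoria, M. Kraning and A. Montanari, Ann. Appl. Probab. **25**, 2743 (2015); arXiv:1107.5377.

[5] D. Achlioptas and M. Molloy, Random Struct. Alg. **46**, 197 (2015); arXiv:1107.5550.

[6] P. Gao and M. Molloy, arXiv:1512.06657.

[7] P. Kaski, arXiv:cs/0611103.

[8] A. Montanari and G. Semerjian, J. Stat. Phys. **124**, 103 (2006).

[9] A. Montanari, G. Parisi and F. Ricci-Tersenghi, J. Phys. A **37**, 2073 (2004); cond-mat/0308147, Eq. (16).

[10] F. Altarelli, R. Monasson and F. Zamponi, arXiv:0709.0367.

[11] K. Yung, arXiv:2404.17775.

[12] A. Chatterjee, A. Coja-Oghlan, M. Kang, L. Krieg, M. Rolvien and G. B. Sorkin, arXiv:2501.17657.

[13] D. Gamarnik and M. Sudan, Ann. Probab. **45**, 2353 (2017).

[14] B. Huang and M. Sellke, arXiv:2501.06427; S. Gong, B. Huang, S. Li and M. Sellke, arXiv:2604.00328.

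[15] L. Zhou, N. Shutty, M. Sellke and S. P. Jordan, arXiv:2609.40345.

[16] N. Varma and Y. Yoshida, *Average sensitivity of graph algorithms*, Proc. ACM-SIAM SODA (2021).

[17] M. Molloy, Random Struct. Alg. **27**, 124 (2005).

[18] B. A. LaMacchia and A. M. Odlyzko, *Solving large sparse linear systems over finite fields*, Proc. CRYPTO '90.

[19] A. Shokrollahi and M. Luby, *Raptor codes*, Found. Trends Commun. Inf. Theory **6**, 213 (2011).

[20] A. Sinclair, Combin. Probab. Comput. **1**, 351 (1992).

[21] H. Connamacher and M. Molloy, Proc. 45th IEEE FOCS (2004).
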